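\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[subsection]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sH}{\mathsf{H}}
\allowdisplaybreaks

\title{\bf An exact analysis of optimal and heuristic picker routing in single-block warehouses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive exact formulas for all moments of the total picking time when the picker follows a \emph{shortest} route. The warehouse is a single block of equally spaced aisles with the depot in a corner. The items of an order are located independently according to an arbitrary storage distribution, and the order size distribution is also arbitrary. The $r$-th moment of the route length is an $r$-fold integral of products of finite matrices. The reason is that the length of a shortest route equals, for every order, the average of a one-parameter family of rounded recursions with finitely many states. In the same model we obtain the Laplace--Stieltjes transform of the picking time for return, midpoint, largest gap and S-shaped routing. For random storage and Poisson order sizes we determine the optimal route length per aisle as the number of aisles grows, and compare it with these heuristics.
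\end{abstract}

\section{Introduction}\label{sec:intro}
The time that a picker needs to collect an order determines both the capacity of a manual warehouse and the delay of its customers. When a warehouse is designed the orders are not yet known, so this time is a random variable. Its law depends on the layout, the storage policy, the order size and the routing policy.

\citet{EABR1} computed its first two moments exactly for return, midpoint, largest gap and S-shaped routing, under random storage and for general order sizes. This allows the heuristics to be compared with each other. It does not show how far they are from the best possible. A shortest route for a \emph{given} order is easy to find \citep{RR}. To our knowledge, however, not even the mean length of the shortest route for a \emph{random} order has been determined exactly.

This paper gives such an analysis, and it also removes the restrictions to two moments and to random storage. We consider a single block with equally spaced aisles, a depot in a corner and independently located items, and prove the following.
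\begin{itemize}
\item For \emph{optimal routing} we give all moments of the picking time, for every storage distribution and every order size distribution (Theorem~\ref{thm:opt}). This is our main result. Under random storage and with rational dimensions, each fixed moment of the route length can be computed exactly in time polynomial in the number of aisles, the order size and the ratio of aisle length to aisle spacing (Corollary~\ref{cor:poly}).
\item For the \emph{four heuristics} we give the Laplace--Stieltjes transform (LST) of the picking time in the same generality (Theorem~\ref{thm:heur}). The moments studied by \citet{EABR1} follow from its first two derivatives at zero in the case of random storage.
\item For random storage and Poisson order sizes we identify the limit of the mean optimal route length per aisle (Theorem~\ref{thm:limit}).
\end{itemize}

The difficulty with optimal routing is that the decision in one aisle may depend on all other aisles. Dynamic programming turns this dependence into a recursion, but its state consists of four real numbers. We show that the recursion commutes with a family of roundings to the integers whose average is the identity. The continuous problem therefore reduces to finite ones without any error.

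Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:results} contains the theorems. Section~\ref{sec:num} compares the policies numerically, Section~\ref{sec:queue} turns to order-lead times, and Section~\ref{sec:concl} concludes. The text explains the idea behind each statement, and the proofs are in the appendices.

\section{Literature review}\label{sec:lit}
A survey of order picking is given by \citet{DeKoster}. \citet{Hall} approximates mean route lengths, and treats optimal routing by a lower bound that considers each aisle separately. \citet{Petersen} compares optimal and heuristic routes experimentally. \citet{DR} derive exact mean route lengths of the four heuristics under any storage assignment, for a particular order size distribution.

The closest work consists of two papers by Engels, Adan, Boxma and Resing. The first \citep{EABR1} was described above. Its journal version treats three heuristics and indicates how the methods extend to other storage policies and layouts. The second \citep{EABR2} gives the LST for return routing with general storage and Poisson order sizes, in one and two blocks, and remarks that the other heuristics can be handled under random storage. Theorem~\ref{thm:heur} builds on their conditioning on the last aisle and contains their single-block transform. Neither paper analyses optimal routing.

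Our treatment of optimal routing starts from the dynamic program of \citet{RR}. \citet{RCC} showed that double traversals of an aisle can be left out of it, and \citet{Dunn} merged its two steps per aisle into one. These papers concern a fixed order.

Two ideas from other fields play a role. Differences of dynamic programming values have been used as a Markov chain to find time constants of first-passage percolation on ladders \citep{Schlemm}; see also \citet{Renlund}. Writing a function as an integral of its values at thresholded arguments is familiar from the extension of \citet{Lovasz} and from stack filters \citep{WCG}. The new point here is that a periodic form of thresholding is exact for shortest picker routes (Proposition~\ref{prop:commute}).

\section{The warehouse model}\label{sec:model}
There are $k$ parallel aisles of length $l$, with distance $w_a>0$ between neighbours. They are joined by a front and a back cross-aisle, and the depot is at the front end of aisle $1$. Widths are neglected. We put
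\[
\theta=l/w_a .
\]
An order consists of $M$ items, where $M$ has probability generating function $P_M$. Given $M$, the items are located independently. An item lies in aisle $i$ with probability $p_i$. Its distance from the front, as a fraction of $l$, then has a distribution function $F_i$ concentrated on $(0,1)$. Atoms are allowed, so both class-based storage and discrete locations are included. \emph{Random storage} is the case $p_i=1/k$, $F_i(u)=u$.

The times $P_1,P_2,\dots$ needed to pick the items are i.i.d.\ copies of a variable $P\ge0$ with LST $\Phi_P$, independent of everything else. If the picker walks a route of length $L$ at speed $v$, the total picking time is
\begin{equation}\label{eq:T}
T=\sum_{j=1}^M P_j+L/v .
\end{equation}
For an empty order we set $L=T=0$.

Let $N_i$ be the number of items in aisle $i$, and let $k^-$ and $k^+$ be the first and last non-empty aisles. The pick positions cut an aisle into \emph{gaps}, including one at each end. As fractions of $l$, let $D_i$ be the largest gap, $A_i$ the largest distance of a pick from the front, and $B_i$ the largest distance of a pick from the back. The end gaps are thus $1-B_i$ and $1-A_i$. An empty aisle has $A_i=B_i=0$ and $D_i=1$. Finally, $A_i^f$ and $A_i^b$ are the depths of the furthest picks in the halves $(0,\frac12]$ and $(\frac12,1)$, measured from the adjacent cross-aisle as fractions of $l/2$. They are zero for an empty half.

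\subsection{Routing policies}
For the heuristics we use the definitions of \citet{EABR1}. Each has $L=2w_a(k^+-1)+lS$, with $S$ as follows.

\medskip\noindent\textbf{Return routing.} Every aisle is served from the front, so $S=2\sum_iA_i$.

\medskip\noindent\textbf{Midpoint routing.} Aisles $k^-$ and $k^+$ are traversed, and two traversals are charged even if $k^-=k^+$. Each half-aisle in between is served from its own side, so $S=2+\sum_{k^-<i<k^+}(A_i^f+A_i^b)$.

\medskip\noindent\textbf{Largest gap routing.} The intermediate aisles are split at their largest gap instead, so $S=2+2\sum_{k^-<i<k^+}(1-D_i)$.

\medskip\noindent\textbf{S-shaped routing.} Suppose that $n$ non-empty aisles precede aisle $k^+$. Then $S=n+1$ if $n$ is odd, and $S=n+2A_{k^+}$ if $n$ is even.

\medskip\noindent To these we add a fifth policy.

\medskip\noindent\textbf{Optimal routing.} Here $L$ is the length of a shortest closed walk, along aisles and cross-aisles, that visits the depot and all pick positions.

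\section{Preliminaries}\label{sec:prelim}
We first separate the aisles from each other and describe a single aisle. We then put the shortest route recursion in a suitable form and introduce the roundings. The first three lemmas adapt known methods and are proved in Appendix~\ref{app:A}.

\subsection{Generating functions over the order size}
Let $Z_i$ be a bounded scalar or matrix function of the picks in aisle $i$, and let $\Gamma$ be a power series in $z$. Define
\[
[Z_i]=\sum_{n\ge0}\frac{(p_iz)^n}{n!}\,\E[Z_i\mid N_i=n],
\qquad
\langle\Gamma\rangle=\sum_{m\ge0}\PP(M=m)\,\Gamma^{(m)}(0).
\]
Conditioning on $N_i=n$ or on $M=m$ always refers to the model with that many independent items. The first operation is Poissonization, and the second restores the given order size distribution.

\begin{lemma}\label{lem:factor}
For such functions $Z_1,\dots,Z_k$ we have
\[
\sum_{m\ge0}\frac{z^m}{m!}\,\E[Z_1\cdots Z_k\mid M=m]=[Z_1]\cdots[Z_k].
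\]
\end{lemma}

\begin{example}
We have $\langle z^je^{uz}\rangle=P_M^{(j)}(u)$ for $0\le u<1$. If $M\sim\mathrm{Poi}(\lambda)$, then $\langle\Gamma\rangle=e^{-\lambda}\Gamma(\lambda)$. If $M\sim\mathrm{Poi}(\lambda)+1$, then $\langle\Gamma\rangle=e^{-\lambda}\Gamma'(\lambda)$.
\end{example}

\subsection{Gaps within an aisle}
For $0\le a,b\le\delta\le1$, let
\[
J_i(a,b,\delta)=\big[\one\{N_i\ge1,\ 1-B_i\le a,\ 1-A_i\le b,\ D_i\le\delta\}\big].
\]
No end gap exceeds $D_i$, so this function determines the joint law of $(A_i,B_i,D_i)$ given $N_i$. For $\sigma\ge0$ and a function $f$ on $[0,1]$, write
\[
\mathcal R_{i,\sigma}(f)=e^{p_izf(1)-\sigma}+\sigma\int_0^1e^{p_izf(u)-\sigma u}\dx u .
\]

\begin{lemma}\label{lem:gaps}
With $F_i^f(u)=F_i(u/2)$ and $F_i^b(u)=1-F_i(1-u/2)$, we have
\begin{gather*}
[e^{-\sigma A_i}]=\mathcal R_{i,\sigma}(F_i),\qquad
[e^{-\sigma(A_i^f+A_i^b)}]=\mathcal R_{i,\sigma}(F_i^f)\,\mathcal R_{i,\sigma}(F_i^b),\\
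[e^{-\sigma(1-D_i)}]=e^{p_iz}-\sigma\int_0^1e^{-\sigma(1-\delta)}J_i(\delta,\delta,\delta)\dx\delta .
\end{gather*}
If $F_i$ is continuous, then $J_i(a,b,\delta)=p_iz\int_{1-b}^1V\dx F_i$, where $V$ is the unique power series in $z$ with
\begin{equation}\label{eq:volterra}
V(u)=\one\{u\le a\}+p_iz\int_{(u-\delta)_+}^{u}V\dx F_i .
\end{equation}
Under random storage,
\begin{equation}\label{eq:J}
J_i(a,b,\delta)=\sum_{n\ge1}\frac{(z/k)^n}{n!}\sum_{\epsilon,\epsilon'\in\{0,1\}}\sum_{j=0}^{n-1}(-1)^{\epsilon+\epsilon'+j}\binom{n-1}{j}(1-\epsilon a-\epsilon'b-j\delta)_+^n .
\end{equation}
\end{lemma}

\subsection{The shortest route recursion}
We describe aisle $i$ by the \emph{input}
\[
X_i=(\alpha_i,\beta_i,\gamma_i)=\theta\,(2A_i-1,\ 2B_i-1,\ 1-2D_i).
\]
In units of $w_a$, its coordinates are the costs of serving the aisle from the front, from the back and from both sides, each minus the cost of one traversal.

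A \emph{state} is a vector $y=(\omega,\varphi,\psi,\eta)\in\mathbb R^4$. For a state $y$ and an input $x=(\alpha,\beta,\gamma)$, put
\[
\mu(y,x)=\min\{\omega,\gamma\},\qquad \nu(y)=\min\{\varphi,\psi\},\qquad G(a,b)=\min\{a+b,0\}-\mu(y,x).
\]
The next state $\tau(y,x)=(\omega',\varphi',\psi',\eta')$ is defined by
\begin{equation}\label{eq:tau}
\begin{aligned}
\varphi'&=\min\{G(\varphi,\alpha),G(\eta,\gamma)\},&\qquad \eta'&=G(\eta,\gamma)+2,\\
\psi'&=\min\{G(\psi,\beta),G(\eta,\gamma)\},& \omega'&=\min\{G(\omega,\gamma)+2,\ \varphi',\ \psi'\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:dp}
Let $Y_1=(-\theta,-\theta,\theta,\theta)$ and $Y_{i+1}=\tau(Y_i,X_i)$. For every non-empty order, the optimal route length satisfies
\begin{equation}\label{eq:L}
\frac{L}{w_a}=\sum_{i=1}^{k^+}\big(2+\theta+\mu(Y_i,X_i)\big)+\theta-2+\nu(Y_{k^++1}).
\end{equation}
\end{lemma}

This is a version of the Ratliff--Rosenthal recursion with five classes of partial routes. The state lists the minimal lengths in four classes relative to the fifth.

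\subsection{Rounding}
For $t\in(0,1)$ define $\rho_t:\mathbb R\to\mathbb Z$ by
\[
\rho_t(u)=\begin{cases}2j&\text{if }|u-2j|\le t,\\ 2j+1&\text{if }2j+t<u<2j+2-t,\end{cases}\qquad j\in\mathbb Z .
\]
Vectors are rounded coordinatewise. The map $\rho_t$ is non-decreasing, so it commutes with minima. It fixes the integers, and
\begin{equation}\label{eq:rho}
\rho_t(-u)=-\rho_t(u),\qquad \rho_t(u+2)=\rho_t(u)+2,\qquad \int_0^1\rho_t(u)\dx t=u .
\end{equation}
The last identity holds for $u\in[0,1]$ because there $\rho_t(u)=\one\{t<u\}$. The first two identities extend it to all $u$.

\section{Results}\label{sec:results}
We begin with the heuristics, where the use of Lemma~\ref{lem:factor} is easiest to see. Section~\ref{sec:opt} treats optimal routing and Section~\ref{sec:limit} lets the number of aisles grow. The proofs are in Appendix~\ref{app:B}.

\subsection{The four heuristics}\label{sec:heur}
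\begin{theorem}[Heuristic routing]\label{thm:heur}
Consider the model of Section~\ref{sec:model}. For $s\ge0$ put $\sigma=sl/v$, $E_i=e^{p_iz}-1$ and $R_i=[e^{-2\sigma A_i}]$. Then
\[
\E[e^{-sT}]=\PP(M=0)+\sum_{j=1}^ke^{-2sw_a(j-1)/v}\,\big\langle\Gamma_j\big(z\Phi_P(s)\big)\big\rangle,
\]
where $\Gamma_j(z)$ equals
\begin{align*}
&(R_j-1)\prod_{i<j}R_i&&\text{for return routing,}\\
&e^{-2\sigma}E_j\Big(1+\sum_{h<j}E_h\prod_{h<i<j}H_i\Big)&&\text{for midpoint and largest gap routing,}\\
&(R_j-1)\frac{\Pi_j^++\Pi_j^-}{2}+e^{-\sigma}E_j\frac{\Pi_j^+-\Pi_j^-}{2}&&\text{for S-shaped routing.}
\end{align*}
Here $H_i=[e^{-\sigma(A_i^f+A_i^b)}]$ for midpoint routing, $H_i=[e^{-2\sigma(1-D_i)}]$ for largest gap routing, and $\Pi_j^\pm=\prod_{i<j}(1\pm e^{-\sigma}E_i)$. The series $R_i$ and $H_i$ are given in Lemma~\ref{lem:gaps}.
\end{theorem}

Once the outer aisles are fixed, the route length is a sum over aisles and its transform factorizes. For S-shaped routing, the two signs in $\Pi_j^\pm$ separate even from odd numbers of traversals.

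\subsection{Optimal routing}\label{sec:opt}
For $u\in\mathbb R$ let
\[
C(u)=\{u,u+2,u+4,\dots\}\cup[\,|u|,\infty).
\]
Call an input \emph{admissible} if $\alpha,\beta\in C(\gamma)$, and a state \emph{admissible} if $\varphi,\psi,\eta\in C(\omega)$. Put $\Theta=\lceil\theta\rceil$. Let $\mathcal X$ be the set of admissible integer inputs in $[-\Theta,\Theta]^3$, and let $\mathcal Y$ be the set of admissible integer states in $[-\Theta,\Theta]^3\times[-\Theta,\Theta+2]$. Thus $|\mathcal Y|<(2\Theta+3)^4$, whatever the number of aisles, the order size or the storage policy. Proposition~\ref{prop:commute} below implies that $\rho_tX_i\in\mathcal X$, that $\rho_tY_1\in\mathcal Y$, and that $\tau$ maps $\mathcal Y\times\mathcal X$ into $\mathcal Y$.

For $x\in\mathcal X$, let $Q(x)$ be the matrix indexed by $\mathcal Y\cup\{*\}$ with
\[
Q(x)_{y,\tau(y,x)}=1,\qquad Q(x)_{y,*}=2+\theta+\mu(y,x),\qquad Q(x)_{*,*}=1,
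\]
and all other entries zero. The extra index $*$ accumulates the length. Let $\mathbf e_t$ be the unit row vector at $\rho_tY_1$. Let $\mathbf h$ be the column vector with $\mathbf h_y=\theta-2+\nu(y)$ and $\mathbf h_*=1$. For $\mathbf t\in(0,1)^r$ define, using Kronecker products,
\[
K_i(\mathbf t)=\big[Q(\rho_{t_1}X_i)\otimes\dots\otimes Q(\rho_{t_r}X_i)\big],
\]
and let $K_i^+(\mathbf t)$ be this series without its constant term. The Kronecker product is constant on each of finitely many boxes in $(A_i,B_i,D_i)$. Hence every entry of $K_i^+(\mathbf t)$ is a finite linear combination of values of $J_i$, together with left limits of $J_i$ if $F_i$ has atoms.

\begin{theorem}[Optimal routing]\label{thm:opt}
Consider optimal routing in the model of Section~\ref{sec:model}. Put $\Lambda_0(z)=e^z$ and, for $r\ge1$,
\begin{equation}\label{eq:Lambda}
\Lambda_r(z)=w_a^r\sum_{j=1}^k\int_{(0,1)^r}(\mathbf e_{t_1}\otimes\dots\otimes\mathbf e_{t_r})\,K_1(\mathbf t)\cdots K_{j-1}(\mathbf t)\,K_j^+(\mathbf t)\,\mathbf h^{\otimes r}\dx\mathbf t .
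\end{equation}
Then $\E[L^r\mid M=m]=\Lambda_r^{(m)}(0)$ and $\E[L^r]=\langle\Lambda_r\rangle$. If $M$ and $P$ have finite $r$-th moments, then
\begin{equation}\label{eq:Tr}
\E[T^r]=\sum_{q=0}^r\binom rq v^{-q}\sum_{m\ge0}\PP(M=m)\,\E\big[(P_1+\dots+P_m)^{r-q}\big]\,\Lambda_q^{(m)}(0).
\end{equation}
For $r=1$ and $r=2$ this reads
\begin{align*}
\E[T]&=\E[M]\E[P]+\frac1v\langle\Lambda_1\rangle,\\
\E[T^2]&=\E[M(M-1)]\E[P]^2+\E[M]\E[P^2]+\frac{2\E[P]}{v}\langle z\Lambda_1'\rangle+\frac1{v^2}\langle\Lambda_2\rangle .
\end{align*}
Without any moment assumption, the LST of $T$ is the absolutely convergent series
\begin{equation}\label{eq:LSTopt}
\E[e^{-sT}]=\sum_{r\ge0}\frac{(-s/v)^r}{r!}\big\langle\Lambda_r\big(z\Phi_P(s)\big)\big\rangle,\qquad s\ge0 .
\end{equation}
\end{theorem}

Rounding does not commute with addition, and $G$ combines three different numbers. The theorem rests on the fact that this causes no error on admissible vectors.

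\begin{proposition}\label{prop:commute}
The state $Y_1$ and all inputs $X_i$ are admissible. If $y$ and $x$ are admissible, then the following hold.
\begin{enumerate}
\item[(i)] The state $\tau(y,x)$ is admissible. If $|\omega|,|\gamma|\le R$, then $\omega'$, $\varphi'$, $\psi'$ and $\eta'-2$ lie in $[-R,R]$.
\item[(ii)] For every $t\in(0,1)$, the vectors $\rho_ty$ and $\rho_tx$ are admissible, and
\[
\tau(\rho_ty,\rho_tx)=\rho_t\,\tau(y,x).
\]
\end{enumerate}
\end{proposition}

An input is admissible because an end gap either is a largest gap or is disjoint from one. The states inherit this dichotomy. As a result, in each value of $G$ either the sum is cut off at zero, or two of the three numbers cancel up to an even integer. What remains is built from minima, sign changes and shifts by $2$, and $\rho_t$ respects all of these. Averaging over $t$ now recovers the route length.

\begin{proposition}\label{prop:identity}
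For every non-empty order, the optimal route length is
\[
L=w_a\int_0^1\mathbf e_t\,Q(\rho_tX_1)\cdots Q(\rho_tX_{k^+})\,\mathbf h\dx t .
\]
\end{proposition}

\begin{example}
Take $\theta=8$ and three aisles, with one pick each at $0.9$, $0.5$ and $0.5$. Then $X_1=(6.4,-6.4,-6.4)$ and $X_2=X_3=0$. The successive values of $\mu$ are $-8$, $-4.4$ and $0$, and $\nu(Y_4)=0$. Thus $L=23.6\,w_a$. This route traverses aisles $2$ and $3$ and serves aisle $1$ from the back. The rounded recursion gives $23$ for $t<0.4$ and $24$ for $t\ge0.4$, with average $23.6$.
\end{example}

Theorem~\ref{thm:opt} follows by raising Proposition~\ref{prop:identity} to the power $r$ and applying Lemma~\ref{lem:factor}. Under random storage and for a fixed order size, \eqref{eq:J} makes the integrand piecewise polynomial, so the integral can be evaluated exactly.

\begin{corollary}\label{cor:poly}
Fix $r$, and assume random storage and rational $\theta$. Under optimal routing, $\E[(L/w_a)^r\mid M=m]$ is rational. It can be computed exactly in time polynomial in $k$, $m$, $\lceil\theta\rceil$ and the binary length of $\theta$.
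\end{corollary}

\subsection{Warehouses with many aisles}\label{sec:limit}
Under random storage with $M\sim\mathrm{Poi}(\lambda k)$, the inputs are i.i.d.\ copies of a vector $X$ whose law does not depend on $k$. Each rounded recursion is then a finite Markov chain.

\begin{theorem}[Optimal length per aisle]\label{thm:limit}
Fix $l$, $w_a$ and $\lambda>0$, and assume random storage and $M\sim\mathrm{Poi}(\lambda k)$. For each $t\in(0,1)$, the chain $y\mapsto\tau(y,\rho_tX)$ on $\mathcal Y$ has a unique stationary distribution $\pi_t$. Under optimal routing,
\[
\lim_{k\to\infty}\frac{\E[L]}k=2w_a+l\,c(\lambda,\theta),\qquad
c(\lambda,\theta)=1+\frac1\theta\int_0^1\sum_{y\in\mathcal Y}\pi_t(y)\,\E[\mu(y,\rho_tX)]\dx t .
\]
The constant is non-increasing in $\theta$, and for all $\theta>0$,
\begin{equation}\label{eq:bounds}
1-e^{-\lambda/2}\le c(\lambda,\theta)\le c(\lambda,1).
\end{equation}
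\end{theorem}

The lower bound comes from serving every aisle in its cheapest way, in the spirit of \citet{Hall}. For the upper bound the chain can be reduced to five states.

\begin{proposition}\label{prop:five}
For $\xi\in(0,\frac12)$, put $a=e^{-\lambda\xi}$, $b=e^{-\lambda(1-\xi)}$, $u_j=\lambda(1-j\xi)$ and
\[
q_-=b(1+\lambda\xi),\qquad
q_+=1+\sum_{1\le j<1/\xi}(-a)^j\Big(\frac{u_j^j}{j!}+\frac{u_j^{j-1}}{(j-1)!}\Big).
\]
Let $(\varpi_1,\dots,\varpi_5)$ be the stationary distribution of
\begin{equation}\label{eq:five}
\begin{pmatrix}
ab&2b(1-a)&a(a-b)&2(1-a)(a-b)&(1-a)^2\\
0&b&0&a-b&1-a\\
0&0&1-q_-+ab&2b(1-a)&q_-+ab-2b\\
0&0&1-q_-&b&q_--b\\
q_+&0&1-q_--q_+&0&q_-
\end{pmatrix}.
\end{equation}
Then for all $\theta\le1$,
\[
c(\lambda,\theta)=2\int_0^{1/2}\big\{(1-q_-)(\varpi_3+\varpi_4+\varpi_5)+q_+\varpi_5\big\}\dx\xi .
\]
\end{proposition}

\section{Numerical results}\label{sec:num}
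We compare the five policies in the setting of Theorem~\ref{thm:limit}. For a heuristic, the counterpart of $c(\lambda,\theta)$ is the mean contribution of one interior aisle to $S$. For return, midpoint, largest gap and S-shaped routing these are, in order,
\[
2-\frac{2(1-e^{-\lambda})}{\lambda},\qquad
2-\frac{4(1-e^{-\lambda/2})}{\lambda},\qquad
2-\frac2\lambda\int_0^\lambda\frac{1-e^{-u}}u\dx u,\qquad
1-e^{-\lambda}.
\]
Table~\ref{tab} lists them next to the bounds \eqref{eq:bounds}. Its last column is a numerical quadrature of the integral in Proposition~\ref{prop:five}.

\begin{table}[h]
\centering
\begin{tabular}{c|cccc|cc}
$\lambda$&Return&Midpoint&Largest gap&S-shaped&$1-e^{-\lambda/2}$&$c(\lambda,1)$\\\hline
2&1.135&0.736&0.681&0.865&0.632&0.638\\
4&1.509&1.135&1.016&0.982&0.865&0.870\\
6&1.667&1.367&1.210&0.998&0.950&0.954
\end{tabular}
\caption{The limit of $(\E[L]/k-2w_a)/l$. For every $\theta$, the value for optimal routing lies between the last two columns.}\label{tab}
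\end{table}

\emph{Comparison of routing policies.} The best heuristic exceeds the optimal value by about $7\%$, $13\%$ and $5\%$ in the three rows. The loss is largest in the middle row, where largest gap and S-shaped routing perform almost equally.

\emph{Comparison of layouts.} In each row the last two columns differ by about one percent or less. At these pick densities, the shape parameter $\theta$ therefore has little influence on $c(\lambda,\theta)$.

\section{Order lead time analysis}\label{sec:queue}
Suppose that i.i.d.\ orders arrive in a Poisson stream of rate $\kappa$ and are handled in order of arrival by one picker, with $\kappa\E[T]<1$. By the Pollaczek--Khinchine formula, the stationary order-lead time has LST
\[
\frac{(1-\kappa\E[T])\,s\,\E[e^{-sT}]}{s-\kappa+\kappa\E[e^{-sT}]}
\qquad\text{and mean}\qquad
\E[T]+\frac{\kappa\E[T^2]}{2(1-\kappa\E[T])}.
\]
Theorems~\ref{thm:heur} and~\ref{thm:opt} supply all terms for each of the five policies. For several pickers, \citet{EABR1} use an approximation of the mean lead time in terms of $\E[T]$ and $\E[T^2]$. That approximation can now be evaluated with exact moments for optimal routing and for general storage.

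\section{Conclusion}\label{sec:concl}
In a single-block warehouse with independently located items, optimal routing admits an exact analysis. Its route length is an average of finite-state recursions, and this yields all moments of the picking time for arbitrary storage and order size distributions. For the four heuristics we obtained the transform as a finite sum of products of one-aisle series.

Two questions remain open. The matrices in \eqref{eq:Lambda} grow exponentially with $r$, and for optimal routing we have the LST only as the series \eqref{eq:LSTopt}; a finite expression would be useful for tail probabilities. Also, the proof of Proposition~\ref{prop:commute} is specific to one block, and we do not know whether a similar identity holds when there is a middle cross-aisle.

\begin{thebibliography}{99}
\bibitem[de Koster et al.(2007)]{DeKoster} R. de Koster, T. Le-Duc and K.J. Roodbergen. Design and control of warehouse order picking: a literature review. \emph{European J. Oper. Res.} 182, 481--501, 2007.
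\bibitem[Dijkstra and Roodbergen(2017)]{DR} A.S. Dijkstra and K.J. Roodbergen. Exact route-length formulas and a storage location assignment heuristic for picker-to-parts warehouses. \emph{Transp. Res. Part E} 102, 38--59, 2017.
\bibitem[Dunn et al.(2024)]{Dunn} G. Dunn, H. Charkhgard, A. Eshragh and E. Stojanovski. A modified algorithm for optimal picker routing in a single block warehouse. arXiv:2409.13219, 2024.
\bibitem[Engels et al.(2022a)]{EABR1} T. Engels, I. Adan, O. Boxma and J. Resing. An exact analysis and comparison of manual picker routing heuristics. arXiv:2201.05025, 2022. Journal version: \emph{Queueing Systems} 108, 611--660, 2024.
\bibitem[Engels et al.(2022b)]{EABR2} T. Engels, I. Adan, O. Boxma and J. Resing. Exact results for the order picking time distribution under return routing. arXiv:2207.12695, 2022.
\bibitem[Hall(1993)]{Hall} R.W. Hall. Distance approximations for routing manual pickers in a warehouse. \emph{IIE Transactions} 25(4), 76--87, 1993.
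\bibitem[Lov\'asz(1983)]{Lovasz} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 235--257. Springer, 1983.
\bibitem[Petersen(1997)]{Petersen} C.G. Petersen. An evaluation of order picking routeing policies. \emph{Int. J. Oper. Prod. Manag.} 17, 1098--1111, 1997.
\bibitem[Pyke(1965)]{Pyke} R. Pyke. Spacings. \emph{J. Roy. Statist. Soc. B} 27, 395--449, 1965.
\bibitem[Ratliff and Rosenthal(1983)]{RR} H.D. Ratliff and A.S. Rosenthal. Order-picking in a rectangular warehouse: a solvable case of the traveling salesman problem. \emph{Oper. Res.} 31, 507--521, 1983.
\bibitem[Renlund(2010)]{Renlund} H. Renlund. First-passage percolation with exponential times on a ladder. arXiv:1002.3709, 2010.
\bibitem[Revenant et al.(2024)]{RCC} P. Revenant, H. Cambazard and N. Catusse. A note about a transition of Ratliff and Rosenthal's order picking algorithm for rectangular warehouses. arXiv:2405.15464, 2024.
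\bibitem[Schlemm(2012)]{Schlemm} E. Schlemm. First-passage percolation on width-two stretches with exponential link weights. arXiv:1201.4482, 2012.
\bibitem[Wendt et al.(1986)]{WCG} P.D. Wendt, E.J. Coyle and N.C. Gallagher. Stack filters. \emph{IEEE Trans. Acoust. Speech Signal Process.} 34, 898--911, 1986.
\end{thebibliography}

\appendix
\section{Proofs of statements: Section \ref{sec:prelim}}\label{app:A}
\subsection{Generating functions and gaps}
\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Given $M=m$, the counts $(N_1,\dots,N_k)$ are multinomial, and given the counts the aisles are independent. Hence
\[
\frac1{m!}\E[Z_1\cdots Z_k\mid M=m]=\sum_{n_1+\dots+n_k=m}\ \prod_{i=1}^k\frac{p_i^{n_i}}{n_i!}\E[Z_i\mid N_i=n_i],
\]
with the factors in increasing order of $i$. Multiply by $z^m$ and sum over $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
For $Z\in[0,1]$ we have
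\[
e^{-\sigma Z}=e^{-\sigma}+\sigma\int_0^1e^{-\sigma u}\one\{Z\le u\}\dx u,\qquad
e^{-\sigma(1-Z)}=1-\sigma\int_0^1e^{-\sigma(1-\delta)}\one\{Z\le\delta\}\dx\delta .
\]
The first identity and $\PP(A_i\le u\mid N_i=n)=F_i(u)^n$ give the formula for $A_i$. The same computation applies to each half-aisle, where atoms affect the integrand at only countably many points. The two series multiply by the argument of Lemma~\ref{lem:factor}. The second identity gives the formula for $D_i$, since $D_i<1$ implies $N_i\ge1$.

For continuous $F_i$, the coefficient of $(p_iz)^n$ in $J_i$ is the integral of $\dx F_i(u_1)\cdots\dx F_i(u_n)$ over all $u_1<\dots<u_n$ with $u_1\le a$, $u_{j+1}-u_j\le\delta$ and $u_n\ge1-b$. Comparing coefficients in \eqref{eq:volterra} determines $V$ and produces exactly these iterated integrals.

For $n\ge1$ uniform points, the probability that given gaps exceed given non-negative numbers with sum $u$ is $(1-u)_+^n$; see \citet{Pyke}. Inclusion--exclusion over the two end gaps and the $n-1$ inner gaps gives \eqref{eq:J}.
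\end{proof}

\subsection{The shortest route recursion}
\begin{proof}[Proof of Lemma~\ref{lem:dp}]
We measure lengths in units of $w_a$. Projecting everything beyond aisle $k^+$ onto that aisle does not lengthen a route, so we discard the later aisles. Consider the graph whose vertices are the pick positions and the front and back ends $f_i,b_i$ of the aisles, with edges between neighbours. By Euler's theorem, the optimal length is the least length of a multiset of edges such that all degrees are even, and $f_1$, all picks and all chosen edges lie in one component.

\emph{Partial routes.} Stage $i$ consists of aisles $1,\dots,i-1$ and the cross-aisles up to $f_i$ and $b_i$. Stage $i^\circ$ also contains aisle $i$. In both stages we call $f_i$ and $b_i$ the terminals. A partial route is a multiset of edges of the stage in which all non-terminal vertices have even degree. The degrees of the two terminals then have the same parity. A vertex is \emph{active} if it is $f_1$, is a pick of the stage, or has positive degree. We use five classes:
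\begin{center}
\begin{tabular}{c|c|l}
class&terminal degrees&every active vertex is connected to\\\hline
$\sU$&odd&$f_i$ and $b_i$\\
$\sW$&even&$f_i$ or $b_i$\\
$\sF$&even&$f_i$\\
$\sB$&even&$b_i$\\
$\sH$&even&$f_i$ and $b_i$
\end{tabular}
\end{center}
The same letters denote the least lengths in these classes at stage $i$, with the value $\infty$ for an empty class. A circle refers to stage $i^\circ$ and a prime to stage $i+1$. A complete route contains an end of aisle $k^+$, so $L/w_a=\min\{\sF^\circ,\sB^\circ\}$ for $i=k^+$.

\emph{Adding an aisle.} Put $a=\theta+\alpha_i$, $b=\theta+\beta_i$ and $g=\theta+\gamma_i$, all of which lie in $[0,2\theta]$. We claim that
\begin{equation}\label{eq:vert}
\begin{gathered}
\sU^\circ=\min\{\sU+g,\sW+\theta\},\qquad \sW^\circ=\min\{\sW+g,\sU+\theta\},\\
\sH^\circ=\min\{\sH+g,\ \sU+\theta,\ \sW+2\theta\},\\
\sF^\circ=\min\{\sF+a,\sH^\circ\},\qquad \sB^\circ=\min\{\sB+b,\sH^\circ\}.
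\end{gathered}
\end{equation}
Each candidate on the right is attained. One traverses the aisle once (cost $\theta$) or twice (cost $2\theta$), or doubles all its edges except the largest gap (cost $g$), the back gap (cost $a$) or the front gap (cost $b$). Also, class $\sH$ is contained in classes $\sF$ and $\sB$.

Conversely, take a partial route in one of the classes at stage $i^\circ$ and delete aisle $i$. Every active vertex of the remainder is still connected to a terminal. If the terminal degrees are now even, the remainder is in class $\sW$. If they are odd, the terminals are the only odd vertices and so lie in one component; the remainder is then in class $\sU$.

Since picks have even degree, the multiplicities of the edges of aisle $i$ all have the same parity. If they are odd, they cost at least $\theta$ and switch the parity of the terminals. If they are even, at most one edge is unused, as otherwise a pick is cut off, and they cost at least $g$. This proves the first line of \eqref{eq:vert}. For class $\sH$ with even multiplicities, either all edges are used, at cost at least $2\theta$, or the aisle does not join the terminals and the remainder is in class $\sH$. For class $\sF$, if $b_i$ is active then the route is in class $\sH$. Otherwise the back gap is unused, the aisle costs at least $a$, and the remainder is in class $\sF$. Class $\sB$ is treated in the same way.

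\emph{Moving to the next aisle.} The new terminals are leaves of stage $i+1$. The multiplicities of the two new edges must have the parity of the old terminal degrees. A connection to $f_{i+1}$ requires the front edge, and a connection to $b_{i+1}$ requires the back edge. For class $\sW$ one may use both edges or just one. Hence
\begin{equation}\label{eq:hor}
\begin{gathered}
\sU'=\sU^\circ+2,\qquad\sF'=\sF^\circ+2,\qquad\sB'=\sB^\circ+2,\qquad\sH'=\sH^\circ+4,\\
\sW'=\min\{\sW^\circ+4,\ \sF^\circ+2,\ \sB^\circ+2\}.
\end{gathered}
\end{equation}
For $i=k^+$ we take \eqref{eq:hor} as a definition.

\emph{Simplification.} At stage $1$ we have $(\sU,\sW,\sF,\sB,\sH)=(\infty,0,0,\infty,\infty)$. We may replace this by $(\theta,0,0,2\theta,2\theta)$, because \eqref{eq:vert} maps both vectors to $(\theta,g,a,2\theta,2\theta)$. Then $\sU\le\sW+\theta$ at stage $1$. This inequality holds at all later stages too. Indeed, \eqref{eq:vert} and $0\le g\le2\theta$ give $\sU^\circ\le\sW^\circ+\theta$, while $\sF^\circ,\sB^\circ\ge\sW^\circ$ gives $\sW'\ge\sW^\circ+2$. So the term $\sW+2\theta$ can be dropped from \eqref{eq:vert}, in agreement with \citet{RCC}.

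Let $y=(\sW-\sU,\sF-\sU,\sB-\sU,\sH-\sU)$ at stage $i$. For $i=1$ this is $Y_1$. By \eqref{eq:vert}, $\sU^\circ=\sU+\theta+\mu(y,X_i)$, and
\begin{align*}
\sW^\circ-\sU^\circ&=G(\omega,\gamma_i),&\sF^\circ-\sU^\circ&=\min\{G(\varphi,\alpha_i),G(\eta,\gamma_i)\},\\
\sH^\circ-\sU^\circ&=G(\eta,\gamma_i),&\sB^\circ-\sU^\circ&=\min\{G(\psi,\beta_i),G(\eta,\gamma_i)\}.
\end{align*}
By \eqref{eq:hor}, the differences at stage $i+1$ are $\tau(y,X_i)$. By induction, the differences at stage $i$ are $Y_i$. The value $\sU$ starts at $\theta$ and grows by $2+\theta+\mu(Y_i,X_i)$ in step $i$. Finally, $L/w_a=\sU'-2+\nu(Y_{k^++1})$ for $i=k^+$, which is \eqref{eq:L}.
\end{proof}

\section{Proofs of statements: Section \ref{sec:results}}\label{app:B}
\subsection{The four heuristics}
\begin{proof}[Proof of Theorem~\ref{thm:heur}]
By \eqref{eq:T}, $\E[e^{-sT}]=\E[\Phi_P(s)^Me^{-sL/v}]$. It therefore suffices to show that
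\[
\Gamma_j(z)=\sum_{m\ge1}\frac{z^m}{m!}\,\E[e^{-\sigma S}\one\{k^+=j\}\mid M=m].
\]
We use $\one\{k^+=j\}=\one\{N_j>0\}\prod_{i>j}\one\{N_i=0\}$ and Lemma~\ref{lem:factor}, together with
\[
[\one\{N_i=0\}]=1,\qquad[\one\{N_i>0\}]=E_i,\qquad[e^{-2\sigma A_i}\one\{N_i>0\}]=R_i-1 .
\]
For return routing this gives the claim directly. For midpoint and largest gap routing we also fix $k^-$. The case $k^-=j$ contributes $e^{-2\sigma}E_j$, and the case $k^-=h<j$ contributes $e^{-2\sigma}E_hE_j\prod_{h<i<j}H_i$.

For S-shaped routing, let $n$ be the number of non-empty aisles before $j$. On $\{k^+=j\}$,
\[
e^{-\sigma S}=e^{-2\sigma A_j}\,\frac{(e^{-\sigma})^n+(-e^{-\sigma})^n}2+e^{-\sigma}\,\frac{(e^{-\sigma})^n-(-e^{-\sigma})^n}2 .
\]
Here $(\pm e^{-\sigma})^n$ is a product over the aisles $i<j$, and the factor of aisle $i$ has series $1\pm e^{-\sigma}E_i$.
\end{proof}

\subsection{Optimal routing}
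\begin{proof}[Proof of Proposition~\ref{prop:commute}]
Write $\rho=\rho_t$. We use three properties of the sets $C(u)$.
\begin{enumerate}
\item[(C1)] The least element of $C(u)$ is $u$, and $C(u)$ is closed under minima and under adding $2$.
\item[(C2)] If $a,b\in C(u)$ and $a\le b$, then $b\in C(a)$.
\item[(C3)] If $a\in C(u)$, then $\rho a\in C(\rho u)$.
\end{enumerate}
Property (C1) is immediate, and so is (C2) when $a\ge0$. If $a<0$, then $a-u$ is an even integer and $|a|\le|u|$. Now either $b-u$ is an even integer too, or $b\ge|u|\ge|a|$, which proves (C2). For (C3), note that $\rho(u+2j)=\rho u+2j$, and that $a\ge|u|$ implies $\rho a\ge\rho|u|=|\rho u|$.

The state $Y_1$ is clearly admissible. For $X_i$, the back gap satisfies $1-A_i\le D_i$, so $\alpha_i\ge\gamma_i$. If the inequality is strict, the back gap and the largest gap are different gaps. Then $(1-A_i)+D_i\le1$, which says $\alpha_i\ge-\gamma_i$. Thus $\alpha_i=\gamma_i$ or $\alpha_i\ge|\gamma_i|$. The same holds for $\beta_i$.

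Now let $y$ and $x$ be admissible. By (C3), so are $\rho y$ and $\rho x$. Let $\widetilde G$ be the function $G$ that belongs to the pair $(\rho y,\rho x)$, and put $g_0=G(\omega,\gamma)$. We claim that for all $a\in C(\omega)$ and $b\in C(\gamma)$,
\begin{equation}\label{eq:claim}
\widetilde G(\rho a,\rho b)=\rho\,G(a,b)\qquad\text{and}\qquad G(a,b)\in C(g_0).
\end{equation}
The claim is symmetric under exchanging $(a,\omega)$ with $(b,\gamma)$, so we may assume $\omega\le\gamma$. Then $\rho\omega\le\rho\gamma$ and $g_0=\min\{\gamma,-\omega\}$. There are two cases.
\begin{itemize}
\item Suppose $a\ge|\omega|$. Then $a+b\ge-\omega+\gamma\ge0$, so $G(a,b)=-\omega$. Likewise $\rho a+\rho b\ge-\rho\omega+\rho\gamma\ge0$, so $\widetilde G(\rho a,\rho b)=-\rho\omega$.
\item Suppose $a=\omega+2j$ for an integer $j\ge0$. Then $G(a,b)=\min\{b+2j,-\omega\}$. Since $\rho a=\rho\omega+2j$, also $\widetilde G(\rho a,\rho b)=\min\{\rho b+2j,-\rho\omega\}$.
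\end{itemize}
In both cases the first part of \eqref{eq:claim} follows from \eqref{eq:rho} and monotonicity. For the second part, first let $-\omega\le\gamma$. Since $b\ge\gamma$, both cases give $G(a,b)=-\omega=g_0$. Otherwise $\omega\le\gamma<-\omega$, so $g_0=\gamma$ and $-\omega\ge|\gamma|$. Then both $-\omega$ and $b+2j$ lie in $C(\gamma)=C(g_0)$. This proves \eqref{eq:claim}.

By \eqref{eq:tau}, each coordinate of $\tau(y,x)$ is obtained from such values $G(a,b)$ by taking minima and adding $2$. Hence the first part of \eqref{eq:claim} gives (ii). By the second part and (C1), all four coordinates lie in $C(g_0)$. The smallest of them is $\omega'$, so (C2) shows that $\tau(y,x)$ is admissible. Finally, if $|\omega|,|\gamma|\le R$, then all these values satisfy $-R\le g_0\le G(a,b)\le-\mu(y,x)\le R$. This gives the bounds in (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
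Since $\rho_t$ is monotone and fixes $\pm\Theta$, it maps $[-\theta,\theta]$ into $[-\Theta,\Theta]$. By Proposition~\ref{prop:commute} and induction, all $Y_i$ are admissible, $\rho_tX_i\in\mathcal X$, $\rho_tY_i\in\mathcal Y$, and
\begin{equation}\label{eq:chain}
\rho_tY_{i+1}=\tau(\rho_tY_i,\rho_tX_i).
\end{equation}
As $\mu$ and $\nu$ are minima of coordinates, \eqref{eq:rho} gives
\begin{equation}\label{eq:avg}
\mu(Y_i,X_i)=\int_0^1\mu(\rho_tY_i,\rho_tX_i)\dx t,\qquad \nu(Y_i)=\int_0^1\nu(\rho_tY_i)\dx t .
\end{equation}
By \eqref{eq:chain}, the row vector $\mathbf e_tQ(\rho_tX_1)\cdots Q(\rho_tX_n)$ has entry $1$ at $\rho_tY_{n+1}$, entry $\sum_{i\le n}(2+\theta+\mu(\rho_tY_i,\rho_tX_i))$ at $*$, and zeros elsewhere. Take $n=k^+$, multiply by $\mathbf h$ and integrate over $t$. By \eqref{eq:avg}, the result is the right-hand side of \eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
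Let $r\ge1$ and $Z_i=Q(\rho_{t_1}X_i)\otimes\dots\otimes Q(\rho_{t_r}X_i)$. Multiply $r$ copies of Proposition~\ref{prop:identity}. The mixed-product rule for Kronecker products gives
\[
L^r=w_a^r\sum_{j=1}^k\int_{(0,1)^r}(\mathbf e_{t_1}\otimes\dots\otimes\mathbf e_{t_r})\,Z_1\cdots Z_j\,\mathbf h^{\otimes r}\ \one\{N_j>0\}\prod_{i>j}\one\{N_i=0\}\dx\mathbf t ,
\]
which also holds for the empty order. The integrand is bounded, so expectations may be taken inside the integral. We have $[Z_i]=K_i(\mathbf t)$, $[Z_j\one\{N_j>0\}]=K_j^+(\mathbf t)$ and $[\one\{N_i=0\}]=1$. Lemma~\ref{lem:factor} now yields
\[
\sum_{m\ge0}\frac{z^m}{m!}\,\E[L^r\mid M=m]=\Lambda_r(z).
\]
For $r=0$ this identity is trivial.

Given $M$, the two terms of \eqref{eq:T} are independent, so the binomial theorem gives \eqref{eq:Tr}. For $r=2$ we also use $(z\Lambda_1')^{(m)}(0)=m\Lambda_1^{(m)}(0)$. Finally, $L\le2k(l+w_a)$ by comparison with return routing. Hence the exponential in $\E[\Phi_P(s)^Me^{-sL/v}]$ can be expanded termwise, with absolute convergence. This gives \eqref{eq:LSTopt}.
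\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Each coordinate of $X_i$ has the form $\theta(1-2u)$, where $u$ is $1-A_i$, $1-B_i$ or $D_i$. Its roundings can change only when $u$ passes one of the \emph{cut points}
\[
\tfrac12\big(1-(2j\pm t_q)/\theta\big),\qquad |j|\le\Theta,\quad 1\le q\le r .
\]
We count $0$ and $1$ as cut points too. There are $O(\Theta)$ cut points, each an affine function of $\mathbf t$, and they divide $[0,1]^3$ into $O(\Theta^3)$ boxes. Given $N_i=n\ge1$, none of the three variables has an atom. The probability of a box is therefore an alternating sum of eight values of their joint distribution function. These values are read from \eqref{eq:J}, after replacing $a$ and $b$ by $\min\{a,\delta\}$ and $\min\{b,\delta\}$.

Consider the differences of two cut points, and the expressions $1-\epsilon a-\epsilon'b-j\delta$ in which $j<m$ and $a,b,\delta$ are cut points. These are $O(m\Theta^3)$ affine functions of $\mathbf t$ with rational coefficients. Since $r$ is fixed, the cube can be divided in polynomial time into rational simplices, on whose interiors all these functions have constant sign.

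On such a simplex, the vectors $\mathbf e_{t_q}$ and the constant term of $K_i(\mathbf t)$ do not depend on $\mathbf t$. For $1\le n\le m$, the coefficient of $z^n$ in $K_i(\mathbf t)$ is a matrix of rational polynomials in $\mathbf t$ of degree at most $n$. The matrices have dimension $O(\Theta^{4r})$. Using $O(k)$ vector--matrix products, truncated after $z^m$, we obtain the coefficient of $z^m$ in the integrand of \eqref{eq:Lambda}. It is a polynomial of degree at most $m$ in $r$ variables. The truncated matrices have a common denominator and numerators of polynomial binary length, so the same holds for products of at most $k$ of them. In fixed dimension, such a polynomial can be integrated exactly over a rational simplex in polynomial time, by an affine change to the standard simplex. Summing over the simplices finishes the proof.
\end{proof}

\subsection{Warehouses with many aisles}
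\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix $t$. An aisle with a single pick close enough to its centre has $\rho_tX=0$, and this has positive probability. With input $0$ we have $G(\omega,0)=0$, so the next state has non-negative coordinates. A second input $0$ then leads to $(0,0,0,2)$. This state is thus reachable from every state. Consequently $\pi_t$ is unique, and the time averages of the state distributions converge to it.

Put $k^+=0$ for an empty order. By Proposition~\ref{prop:commute}(i), the first three coordinates of every $Y_i$ lie in $[-\theta,\theta]$. Hence $\theta+\mu(Y_i,X_i)=0$ for an empty aisle, and \eqref{eq:L} gives
\[
\Big|\frac L{w_a}-2k^+-\sum_{i=1}^k\big(\theta+\mu(Y_i,X_i)\big)\Big|\le2\theta+2 .
\]
Moreover, $\E[k-k^+]\le\sum_{j\ge1}e^{-\lambda j}$. By \eqref{eq:avg},
\[
\frac{\E[L]}{kw_a}=2+\theta+\int_0^1\frac1k\sum_{i=1}^k\E[\mu(\rho_tY_i,\rho_tX_i)]\dx t+O(1/k).
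\]
By \eqref{eq:chain}, $(\rho_tY_i)_i$ is the chain in the theorem, and $X_i$ is independent of $Y_i$. Bounded convergence gives the limit.

Every route crosses each of the first $k^+-1$ strips between neighbouring aisles at least twice. Fix a non-empty order and a multiset of edges forming a route. Its length minus $2w_a(k^+-1)$, divided by $l$, has the form $u+n/\theta$, where $u$ and the integer $n\ge0$ do not depend on $\theta$. The minimum over all routes is therefore non-increasing in $\theta$, and so is $c(\lambda,\theta)$. Proposition~\ref{prop:five}, whose proof uses only the part of the theorem shown so far, says that $c(\lambda,\cdot)$ is constant on $(0,1]$. This gives the upper bound in \eqref{eq:bounds}.

For the lower bound we need the law of the largest gap $D$ of one aisle. For $0<\delta<1$, inclusion--exclusion gives $\PP(D\le\delta\mid N_i=n)=\sum_{0\le j<1/\delta}(-1)^j\binom{n+1}j(1-j\delta)^n$. We use $\binom{n+1}j=\binom nj+\binom n{j-1}$ and average over $N_i\sim\mathrm{Poi}(\lambda)$ to find
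\begin{equation}\label{eq:D}
\PP(D\le\delta)=1+\sum_{1\le j<1/\delta}(-1)^je^{-\lambda j\delta}\Big(\frac{(\lambda(1-j\delta))^j}{j!}+\frac{(\lambda(1-j\delta))^{j-1}}{(j-1)!}\Big).
\end{equation}
In particular, $\PP(D>1-\xi)=(1+\lambda\xi)e^{-\lambda(1-\xi)}$ for $0<\xi<\frac12$. By the proof of Lemma~\ref{lem:dp}, a route spends at least $l\min\{1,2(1-D_i)\}$ in aisle $i$. Therefore
\[
c(\lambda,\theta)\ge\E[\min\{1,2(1-D)\}]=2\int_0^{1/2}\big(1-(1+\lambda\xi)e^{-\lambda(1-\xi)}\big)\dx\xi=1-e^{-\lambda/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:five}]
Here $\Theta=1$, and $\rho_t(u)=\operatorname{sign}(u)\one\{|u|>t\}$ for $|u|\le1$. For $t\ge\theta$ all rounded inputs are $0$, so $\mu=0$ in stationarity. For $t<\theta$, write $t=\theta(1-2\xi)$. This substitution gives
\begin{equation}\label{eq:cxi}
c(\lambda,\theta)=2\int_0^{1/2}\E[1+\mu]\dx\xi ,
\end{equation}
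where the expectation is taken in the stationary chain.

Let $(\alpha,\beta,\gamma)$ be the rounded input. Up to null events, $\alpha=-1$ if $A_i<\xi$, $\alpha=1$ if $A_i>1-\xi$, and $\alpha=0$ otherwise. These cases have probabilities $b$, $1-a$ and $a-b$. The same holds for $\beta$ and $B_i$. Furthermore, $\gamma=-1$ if $D_i>1-\xi$ and $\gamma=1$ if $D_i<\xi$. By \eqref{eq:D}, these events have probabilities $q_-$ and $q_+$. Admissibility gives $\alpha,\beta\ge\gamma$, and $\alpha,\beta\in\{-1,1\}$ when $\gamma=-1$.

All values of $G$ in \eqref{eq:tau} lie in $[-1,1]$. After one step we therefore have $\eta\ge1$ and $\omega=\min\{\varphi,\psi\}$. From then on $G(\eta,\gamma)=-\mu$, so $\varphi'=G(\varphi,\alpha)$ and $\psi'=G(\psi,\beta)$. By admissibility, the unordered pair $\{\varphi,\psi\}$ is one of
\[
\{-1,-1\},\quad\{-1,1\},\quad\{0,0\},\quad\{0,1\},\quad\{1,1\},
\]
which we number $1,\dots,5$. The law of the input is symmetric in $\alpha$ and $\beta$, so these classes form a Markov chain. Its transitions are as follows.
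\begin{enumerate}
\item The pair $(-1,-1)$ moves to $(\alpha,\beta)$. The intervals $(0,\xi)$, $(\xi,1-\xi)$ and $(1-\xi,1)$ are empty independently, with probabilities $a$, $b/a$ and $a$. This gives the first row of \eqref{eq:five}.
\item The pair $(-1,1)$ moves to $(\alpha,1)$.
\item The pair $(0,0)$ stays if $\gamma\ge0$ or $\alpha=\beta=-1$. It moves to class $4$ if exactly one of $\alpha,\beta$ equals $-1$, and to class $5$ otherwise.
\item The pair $(0,1)$ moves to $(0,0)$ if $\gamma\ge0$, stays if $\alpha=-1$, and moves to $(1,1)$ otherwise.
\item The pair $(1,1)$ moves to $(-\gamma,-\gamma)$.
\end{enumerate}
The transition matrix is thus \eqref{eq:five}. Class $3$ is reachable from every class, so its stationary distribution is unique. Since the state and the next input are independent,
\[
\E[1+\mu]=\PP(\gamma\ge0)\PP(\omega\ge0)+\PP(\gamma=1)\PP(\omega=1)=(1-q_-)(\varpi_3+\varpi_4+\varpi_5)+q_+\varpi_5 .
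\]
Substituting this in \eqref{eq:cxi} completes the proof.
\end{proof}

\end{document}
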